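\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}

\newenvironment{proof}{\par\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}

\title{A short proof of the dwell-time stability conditions for LPV systems with piecewise differentiable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Parameter-Varying (LPV) systems whose parameters stay in a compact set and move at a bounded rate between jumps are asymptotically stable, under constant or minimum dwell-time, whenever certain clock-dependent matrix inequalities have a continuously differentiable positive definite solution. Briat and Khammash proved this by embedding the system in a hybrid system and invoking a general stability theorem. We show that neither step is needed: along each trajectory, their Lyapunov function multiplied by an exponential is nonincreasing. The resulting proof takes one differentiation and one comparison of one-sided limits, and it quotes no stability theorem. Under the original hypotheses, it yields uniform exponential stability with explicit constants. Two examples are worked out by hand.
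\end{abstract}

\section{Introduction}

Linear Parameter-Varying (LPV) systems \cite{Wu:95,Briat:book} are usually analyzed under one of two assumptions: the parameters vary arbitrarily fast, or they have bounded derivatives. Parameters that drift at a bounded rate and occasionally jump lie between the two. After the piecewise constant case had been treated in \cite{Briat:15}, Briat and Khammash obtained stability conditions for such parameters under constant dwell-time and under minimum dwell-time \cite[Theorems 2 and 3]{BK:17}. Their proof turns the parameters, a clock and, in the second case, the current dwell-time into states of a hybrid system, to which a theorem of Goebel, Sanfelice and Teel \cite[Proposition 3.27]{Goebel:12} is applied. The only other proof we know of is that of \cite[Theorem 1]{Briat:17}, where the state may also jump. It follows the same route and calls on a nonsmooth extension of the hybrid theorem.

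The purpose of this paper is to prove both results of \cite{BK:17} from elementary calculus, with the same hypotheses and a stronger conclusion. The parameter trajectory can be fixed in advance, and the Lyapunov function then becomes a scalar function of ordinary time. This function and its guaranteed decrease are both quadratic in the state, so an exponential weight does all the work of the hybrid theorem.

The ingredients are not new. The Lyapunov function is that of \cite{BK:17}. Lyapunov matrices that vary during the dwell-time and are frozen afterwards were used by Allerhand and Shaked for switched systems \cite{Allerhand:11}; see also \cite{Briat:13,Briat:15}. The exponential weight is the textbook device for linear time-varying systems \cite[Chapter 7]{Rugh:96}, and general Lyapunov conditions for their impulsive counterparts can be found in \cite{Briat:21}. The argument closest to ours is due to Zakwan and Ahmed \cite[Theorem 1]{Zakwan:20}. For delay systems with piecewise constant parameters, they check that a functional with the same frozen clock decreases between jumps and does not increase at jumps, and they infer asymptotic stability without deriving an estimate. Our contribution is a complete argument of this kind for the theorems of \cite{BK:17}.

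\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} fixes the setting. The two proofs are in Section \ref{sec:main}, where they are also compared with the existing ones. Section \ref{sec:ex} contains the examples.

\medskip
\noindent\textbf{Notations.} We write $\mathbb{S}^n_{\succ0}$ for the symmetric positive definite $n\times n$ matrices, $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm and $\He[X]:=X+X^T$. The one-sided limits of $f$ at $t$ are $f(t^-)$ and $f(t^+)$. For a matrix-valued function $S(\tau,\theta)$ and $\mu\in\mathbb{R}^N$, we set $\partial_\rho S\,\mu:=\sum_{i=1}^N\mu_i\,\partial S/\partial\theta_i$.

\section{Preliminaries}\label{sec:prelim}

\subsection{LPV systems}

We consider the system
\begin{equation}\label{eq:sys}
  \dot x(t)=A(\rho(t))x(t),\qquad x(0)=x_0\in\mathbb{R}^n,
\end{equation}
where $\rho$ takes its values in a compact set $\mathcal{P}\subset\mathbb{R}^N$ and $A:\mathcal{P}\to\mathbb{R}^{n\times n}$ is continuous. The admissible rates of variation form a compact box $\mathcal{D}\subset\mathbb{R}^N$, which is the convex hull of its vertex set $\mathcal{D}^v$.

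\subsection{Parameter trajectories}

A parameter trajectory is a function $\rho:[0,\infty)\to\mathcal{P}$, together with instants $0=t_0<t_1<\cdots$, such that on each interval $(t_k,t_{k+1})$ the function $\rho$ is Lipschitz and $\dot\rho\in\mathcal{D}$ almost everywhere. Given $\bar T>0$, the trajectory has \emph{constant dwell-time} $\bar T$ if $t_{k+1}-t_k=\bar T$ for all $k$, and \emph{minimum dwell-time} $\bar T$ if $t_{k+1}-t_k\ge\bar T$ for all $k$. A jump at $t_k$ is allowed but not required, so trajectories that eventually stop jumping are covered.

These families contain those of \cite{BK:17}, because a differentiable or absolutely continuous function with derivative in the bounded set $\mathcal{D}$ is Lipschitz. The Lipschitz property also ensures that the limits $\rho(t_k^\pm)\in\mathcal{P}$ exist for $k\ge1$. The solution $x$ of \eqref{eq:sys} is defined and locally Lipschitz on $[0,\infty)$.

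To a trajectory of either family we attach the clock
\begin{equation}\label{eq:clock}
  \tau(t):=\min\{t-t_k,\bar T\},\qquad t\in(t_k,t_{k+1}).
\end{equation}
In both cases, $\tau(t_k^-)=\bar T$ and $\tau(t_k^+)=0$ for all $k\ge1$.

\section{Main results}\label{sec:main}

Sections \ref{sec:cst} and \ref{sec:min} prove Theorems 2 and 3 of \cite{BK:17}, respectively. Section \ref{sec:hyb} is a discussion on which the proofs do not depend.

\subsection{Stability under constant dwell-time}\label{sec:cst}

\begin{theorem}[Constant dwell-time]\label{th:cst}
Let $\bar T,\eps>0$ and let $S:[0,\bar T]\times\mathcal{P}\to\mathbb{S}^n_{\succ0}$ be continuously differentiable. Suppose that
\begin{equation}\label{eq:flow}
  \partial_\tau S(\tau,\theta)+\partial_\rho S(\tau,\theta)\mu+\He[S(\tau,\theta)A(\theta)]\preceq-\eps I
\end{equation}
and
\begin{equation}\label{eq:jump}
  S(0,\theta)\preceq S(\bar T,\eta)
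\end{equation}
for all $\tau\in[0,\bar T]$, $\theta,\eta\in\mathcal{P}$ and $\mu\in\mathcal{D}^v$. By compactness, choose $0<m\le M$ with $mI\preceq S\preceq MI$. Then, for every parameter trajectory with constant dwell-time $\bar T$, the solutions of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:bound}
  |x(t)|^2\le\frac{M}{m}\,e^{-\eps(t-s)/M}\,|x(s)|^2,\qquad 0\le s\le t.
\end{equation}
In particular, the system is asymptotically stable, uniformly over these trajectories.
\end{theorem}

\begin{proof}
For $t\notin\{t_k\}$, let $v(t):=x(t)^TS(\tau(t),\rho(t))x(t)$. On each interval $(t_k,t_{k+1})$, the function $v$ is locally Lipschitz and, almost everywhere,
\begin{equation}\label{eq:dv}
  \dot v=x^T\bigl(\dot\tau\,\partial_\tau S+\partial_\rho S\,\dot\rho+\He[SA(\rho)]\bigr)x\le-\eps|x|^2\le-\frac{\eps}{M}\,v.
\end{equation}
The first inequality holds because $\dot\tau=1$ and because \eqref{eq:flow}, being affine in $\mu$, extends from $\mathcal{D}^v$ to $\mathcal{D}$. At each $t_k$ with $k\ge1$, condition \eqref{eq:jump} gives
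\begin{equation}\label{eq:Dv}
  v(t_k^+)-v(t_k^-)=x(t_k)^T\bigl(S(0,\rho(t_k^+))-S(\bar T,\rho(t_k^-))\bigr)x(t_k)\le0.
\end{equation}
Thus $e^{\eps t/M}v(t)$ increases neither between the instants $t_k$ nor across them. A bounded interval contains finitely many $t_k$, so this function is nonincreasing. For $s\le t$ outside $\{t_k\}$, it follows that
\begin{equation*}
  m|x(t)|^2\le v(t)\le e^{-\eps(t-s)/M}v(s)\le Me^{-\eps(t-s)/M}|x(s)|^2.
\end{equation*}
This is \eqref{eq:bound}, and it extends to all $s\le t$ by continuity of $x$.
\end{proof}

\subsection{Stability under minimum dwell-time}\label{sec:min}

When a dwell-time exceeds $\bar T$, the clock \eqref{eq:clock} stops before the next jump. One more inequality accounts for the time during which it is stopped.

\begin{theorem}[Minimum dwell-time]\label{th:min}
Suppose that the hypotheses of Theorem \ref{th:cst} hold and that
\begin{equation}\label{eq:frozen}
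  \partial_\rho S(\bar T,\theta)\mu+\He[S(\bar T,\theta)A(\theta)]\preceq-\eps I
\end{equation}
for all $\theta\in\mathcal{P}$ and $\mu\in\mathcal{D}^v$. Then \eqref{eq:bound} holds for every parameter trajectory with minimum dwell-time $\bar T$. In particular, the system \eqref{eq:sys} is asymptotically stable, uniformly over these trajectories.
\end{theorem}

\begin{proof}
The previous proof used that the dwell-time is constant at one place only, namely to have $\dot\tau=1$ in the first inequality of \eqref{eq:dv}. This is still true on $(t_k,t_k+\bar T)$. On $(t_k+\bar T,t_{k+1})$, we have $\tau=\bar T$ and $\dot\tau=0$. There the same inequality follows from \eqref{eq:frozen}, which is also affine in $\mu$ and hence valid on $\mathcal{D}$.
\end{proof}

\subsection{Connection with the hybrid systems approach}\label{sec:hyb}

The proofs above share three steps with those of \cite{BK:17,Briat:17}: bounding $S$, differentiating the Lyapunov function, and evaluating its jump. These steps amount to reading off the hypotheses. The remaining parts of the earlier proofs, listed below, are replaced by the monotonicity of $e^{\eps t/M}v(t)$.
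\begin{enumerate}[(a)]
  \item \emph{The hybrid model.} There is no augmented state, flow set, jump set or attractor to construct, and no notion of stability to transfer back to \eqref{eq:sys}.
  \item \emph{The imported theorem.} We need neither \cite[Proposition 3.27]{Goebel:12} nor the verification of its hypothesis on hybrid time domains. Besides the chain rule, we only use that a locally Lipschitz function whose derivative is nonpositive almost everywhere is nonincreasing. When $\rho$ is differentiable between jumps, the mean value theorem suffices.
  \item \emph{The nonsmooth extension.} The function $x^TS(\min\{\tau,\bar T\},\rho)x$ has a corner at $\tau=\bar T$ unless $\partial_\tau S(\bar T,\cdot)=0$, whereas the theorem quoted in \cite{BK:17} requires continuous differentiability. This is handled in \cite{Briat:17} by appealing to an extension of the theorem based on Dini derivatives. Along a trajectory, the corner affects at most one instant per interval and plays no role.
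  \item \emph{The upper bound on the dwell-times.} The proof of \cite[Theorem 3]{BK:17} works with a finite bound on $t_{k+1}-t_k$. No such bound appears here.
\end{enumerate}

The next two remarks show that the by-products of the hybrid approach are retained.

\begin{remark}[Hybrid time]
The hybrid formulation allows an initial clock value $\tau_0\ge0$, with $\tau_0+t_1\ge\bar T$ and with equality under constant dwell-time. It also measures convergence in terms of $t+j$, where $j$ counts the jumps up to time $t$. If we use the clock $\min\{\tau_0+t,\bar T\}$ on the possibly empty interval $(0,t_1)$, both proofs are unchanged. Since $j\le1+t/\bar T$, the estimate \eqref{eq:bound} gives
\begin{equation*}
  |x(t)|^2\le\frac{M}{m}\exp\left(-\frac{\eps\bar T\,(t+j-1)}{M(1+\bar T)}\right)|x_0|^2.
\end{equation*}
Hence the set $\{x=0\}$ is also uniformly globally asymptotically stable in the hybrid sense.
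\end{remark}

\begin{remark}[Jumps of the state]
In \cite[Theorem 1]{Briat:17}, the state is left-continuous with $x(t_k^+)=J(\rho(t_k^-))x(t_k)$ for $k\ge1$, and \eqref{eq:jump} is replaced by $J(\eta)^TS(0,\theta)J(\eta)\preceq S(\bar T,\eta)$. Taking $\eta=\rho(t_k^-)$ and $\theta=\rho(t_k^+)$ again gives $v(t_k^+)\le v(t_k^-)$. The rest of the argument is the same, with one-sided limits in the last step. That theorem therefore follows too, together with \eqref{eq:bound}.
\end{remark}

\section{Examples}\label{sec:ex}

The first example gives a solution $S$ in closed form for which the corner mentioned above is present. The second shows that \eqref{eq:frozen} cannot be removed from Theorem \ref{th:min}.

\subsection{Example 1}

The system of \cite{Xie:97}, studied numerically in \cite{BK:17}, is given by
\begin{equation*}
  A(\theta)=\begin{bmatrix}0&1\\-2-\theta&-1\end{bmatrix},\qquad \mathcal{P}=[0,\bar\rho],\qquad \mathcal{D}=[-\nu,\nu],
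\end{equation*}
where $\bar\rho>0$ and $\nu\ge0$. Define
\begin{equation*}
  P(\theta):=\begin{bmatrix}2+\theta&1/2\\1/2&1\end{bmatrix},\qquad a:=\frac{\ln(1+4\bar\rho/7)}{\bar T},\qquad S(\tau,\theta):=e^{a\tau}P(\theta).
\end{equation*}
A direct calculation gives
\begin{equation*}
  \He[P(\theta)A(\theta)]=-P(\theta),\qquad P(\theta)\succeq\tfrac34I,\qquad P'(\theta)=\diag(1,0)\preceq\tfrac47P(\theta).
\end{equation*}
The last relation yields $P(\theta)=P(\eta)+(\theta-\eta)\diag(1,0)\preceq e^{a\bar T}P(\eta)$, which is \eqref{eq:jump}. With $\gamma:=1-a-4\nu/7$, the left-hand sides of \eqref{eq:flow} and \eqref{eq:frozen} are both bounded above by $-\gamma S$. Theorem \ref{th:min} therefore applies with $\eps=3\gamma/4$ as soon as $\gamma>0$, that is, when
\begin{equation*}
  \nu<\frac74\qquad\text{and}\qquad\bar T>\frac{\ln(1+4\bar\rho/7)}{1-4\nu/7}.
\end{equation*}
This condition is only sufficient. Since $\partial_\tau S(\bar T,\theta)=aS(\bar T,\theta)\ne0$, the associated Lyapunov function is not differentiable at $\tau=\bar T$.

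\subsection{Example 2}

Let $\mathcal{P}=[1,2]$, $\mathcal{D}=\{0\}$, $\bar T=\pi$ and
\begin{equation*}
  R(\theta):=\begin{bmatrix}0&\theta\\-1/\theta&0\end{bmatrix},\qquad A(\theta):=R(\theta)-\frac{1}{20}I,\qquad S(\tau,\theta):=e^{-\tau R(\theta)^T}e^{-\tau R(\theta)}.
\end{equation*}
As $R^2=-I$, we have $e^{\tau R}=I\cos\tau+R\sin\tau$, and so $S(0,\theta)=S(\pi,\eta)=I$. Moreover, $\partial_\tau S+\He[SA]=-S/10$. The hypotheses of Theorem \ref{th:cst} thus hold with $\eps=m/10$, and the system is stable under constant dwell-time $\pi$.

Now let $\rho$ take the values $1$ and $2$ alternately, each for a duration $3\pi/2$. This trajectory has minimum dwell-time $\pi$, and its transition matrix over one period is
\begin{equation*}
  e^{-3\pi/20}R(2)R(1)=-e^{-3\pi/20}\diag(2,1/2).
\end{equation*}
Since $3\pi/20<\ln2$, the system has an unbounded solution.

\section{Conclusion}

The dwell-time conditions of \cite{BK:17} make an exponentially weighted quadratic form nonincreasing along every admissible trajectory. This fact alone proves the constant and minimum dwell-time theorems, as well as the extension to state jumps in \cite{Briat:17}. It also turns any solution of the matrix inequalities into the explicit decay estimate \eqref{eq:bound}.

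\begin{thebibliography}{10}

\bibitem{Wu:95}
F.~Wu.
\newblock {\em Control of linear parameter varying systems}.
\newblock PhD thesis, University of California Berkeley, 1995.

\bibitem{Briat:book}
C.~Briat.
\newblock {\em Linear Parameter-Varying and Time-Delay Systems -- Analysis, Observation, Filtering \& Control}.
\newblock Springer-Verlag, 2015.

\bibitem{Briat:15}
C.~Briat.
\newblock Stability analysis and control of a class of {LPV} systems with piecewise constant parameters.
\newblock {\em Systems \& Control Letters}, 82:10--17, 2015.

\bibitem{BK:17}
C.~Briat and M.~Khammash.
\newblock Stability analysis of {LPV} systems with piecewise differentiable parameters.
\newblock arXiv:1703.02912, 2017.

\bibitem{Goebel:12}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel.
\newblock {\em Hybrid Dynamical Systems. Modeling, Stability, and Robustness}.
\newblock Princeton University Press, 2012.

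\bibitem{Briat:17}
C.~Briat.
\newblock Stability analysis and stabilization of {LPV} systems with jumps and (piecewise) differentiable parameters using continuous and sampled-data controllers.
\newblock arXiv:1705.00056, 2017.

\bibitem{Allerhand:11}
L.~I. Allerhand and U.~Shaked.
\newblock Robust stability and stabilization of linear switched systems with dwell time.
\newblock {\em IEEE Transactions on Automatic Control}, 56(2):381--386, 2011.

\bibitem{Briat:13}
C.~Briat.
\newblock Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints.
\newblock {\em Automatica}, 49(11):3449--3457, 2013.

\bibitem{Rugh:96}
W.~J. Rugh.
\newblock {\em Linear System Theory}.
\newblock Prentice Hall, second edition, 1996.

\bibitem{Briat:21}
C.~Briat.
\newblock Stability analysis and stabilization of linear symmetric matrix-valued continuous, discrete, and impulsive dynamical systems.
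\newblock arXiv:2109.12661, 2021.

\bibitem{Zakwan:20}
M.~Zakwan and S.~Ahmed.
\newblock Dwell-time based stability analysis and $\mathcal{L}_2$ control of {LPV} systems with piecewise constant parameters and delay.
\newblock {\em Systems \& Control Letters}, 145:104805, 2020. arXiv:2002.12102.

\bibitem{Xie:97}
L.~Xie, S.~Shishkin, and M.~Fu.
\newblock Piecewise {L}yapunov functions for robust stability of linear time-varying systems.
\newblock {\em Systems \& Control Letters}, 31(3):165--171, 1997.

\end{thebibliography}

\end{document}
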